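# The Merit Cost of Soft Reserves under Proportional Hierarchical Reservations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aygün and Turhan (2026a) show that hierarchical horizontal reservations, given as fixed numbers of positions, can be met merit-optimally in each category by a stable and strategy-proof mechanism. This holds even when vacant reserved positions revert to open competition. We determine how much of it survives when the reservations are percentages, rounded down, of the open category's capacity after reversion. Let $w$ be the number of innermost types. Let $\lambda$ be the largest value of $\sum_P\lfloor\log_2|P|\rfloor$ over families of non-overlapping chains $P$ of nested types. For every hierarchy there are percentages, capacities and applicants for which any choice rule that meets the reservations, satisfies the irrelevance of rejected contracts and guarantees stable matchings must sometimes admit at least $\max\{w-1,\lambda/4\}$ fewer applicants above some merit cutoff than the merit-optimal selection. We construct a stable and strategy-proof mechanism that never loses more than $\lambda+5w$. For $L$ disjoint types, the optimal worst-case loss is exactly $L-1$.

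## 1. Introduction

Public employers and universities in India fill their positions under two layers of affirmative action. **Vertical** reservations divide the positions into an open category and several reserved categories, one of them for the Other Backward Classes (OBC). **Horizontal** reservations promise groups such as women and persons with disabilities a minimum number of positions inside each category. These promises are often nested. For instance, a 4% disability reservation may include 1% for blind applicants and 1% for deaf applicants. In university admissions the OBC reservation is also **soft**: its vacant positions revert to open competition.

Aygün and Turhan (2026a), henceforth AT, study this system under one-to-all counting, in which an applicant counts toward every reservation for which she qualifies. Their Theorem 1 shows that a *hierarchical choice rule* selects a set that merit-dominates every other set meeting the reservations. Their Theorem 5 builds this rule into a mechanism with soft reserves that is stable, strategy-proof and free of justified envy.

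These results treat horizontal quotas as fixed integers, and reverted positions are awarded by merit alone. The reservations themselves, however, are stated as percentages. If $r$ positions revert, a group with share $\alpha$ can end up about $\alpha r$ positions short of its share of the enlarged open category. We ask how far AT's results extend when the percentages must hold in the enlarged category. We study this as a design objective and make no claim that Indian law requires it.

The two theorems cannot both be extended. With the disability percentages above and a single OBC position, the merit-optimal rule can leave a market with no stable matching (Example 1). Our main result finds, for every hierarchy and up to an absolute constant factor, how much merit must be given up to restore stability.

We measure the loss by the number of applicants above a merit cutoff who are sacrificed relative to AT's selection. Let $M(H)$ be the least loss achievable for the hierarchy $H$, in the worst case over percentages, capacities and applicants. The rules considered are those that meet the reservations, satisfy the irrelevance of rejected contracts and guarantee stable matchings. We prove
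$$\max\{w-1,\ \lambda/4\}\ \le\ M(H)\ \le\ \lambda+5w .$$
Here $w$ counts the innermost types, and $\lambda$ adds up the logarithms of the lengths of non-overlapping chains. The lower bound assumes neither strategy-proofness nor fairness, and it uses only two institutions with a common merit list. The upper bound comes from a mechanism that is stable, strategy-proof and free of justified envy. It does not grow with the number of positions.

Each additional disjoint group therefore costs about one position, while nesting costs only logarithmically. The logarithmic costs of separate chains add up: a rule cannot avoid incurring all of them at one capacity and one cutoff.

Section 2 proves both bounds for one category with variable capacity. Section 3 carries the lower bound to an institution, and Section 4 carries the upper bound to a centralized market. Section 5 sharpens the bounds for the two extreme hierarchies. Section 6 discusses earlier work and Section 7 concludes. The appendices contain the proofs.

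## 2. A Vertical Category with Variable Capacity

### 2.1. Proportional Horizontal Reservations

A finite set of applicants is strictly ranked by merit. A **hierarchy** is a nonempty finite forest $H$ of horizontal types. We join its trees by a root $0$, write $H_0=H\cup\{0\}$, and let $\operatorname{ch}(h)$ be the set of children of $h$.

Each applicant belongs to one **class** in $H_0$. An applicant of class $h$ has type $h$ and every ancestor of $h$. Thus class $0$ consists of those with no horizontal type. For a set $A$ of applicants, $A_h$ denotes its members of type $h$.

Each type has a **share** $\alpha_h\ge0$, with $\alpha_0=1$ and
$$\beta_h:=\alpha_h-\sum_{g\in\operatorname{ch}(h)}\alpha_g\ \ge\ 0\qquad(h\in H_0).$$
With $q$ positions, type $h$ is guaranteed $\kappa_h(q)=\lfloor\alpha_hq\rfloor$ of them. The feasible selections from a pool $A$ are
$$\mathcal F(A,q)=\bigl\{B\subseteq A:\ |B|=\min\{q,|A|\},\ \ |B_h|\ge\min\{\kappa_h(q),|A_h|\}\text{ for all }h\in H\bigr\}.$$

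A **chain** is a sequence of types in $H$, each a child of the next. Chains are **separated** if no type in one equals, or is an ancestor of, a type in another. An **antichain** is a subset of $H$ in which no type is an ancestor of another.

**Definition 1.** The **width** $w$ of $H$ is its number of leaves. The number $\lambda$ is the maximum of $\sum_P\lfloor\log_2|P|\rfloor$ over families of separated chains $P$.

### 2.2. Hierarchical Choice and the Loss of Merit

A **quota vector** is a vector $n\in\mathbb Z_+^{H_0}$ such that
$$y_h:=n_h-\sum_{g\in\operatorname{ch}(h)}n_g\ \ge\ 0\qquad(h\in H_0).$$
Its capacity is $n_0$, and $y_h$ counts the positions earmarked for $h$ but for none of its subtypes. We write $n'\sqsubseteq n$ if $y'_h\le y_h$ for all $h$. Note that $\kappa(q)$ is a quota vector.

AT's **hierarchical choice rule** works upward from the leaves. At $h$ it sets
$$S_h^-=\bigcup_{g\in\operatorname{ch}(h)}S_g,\qquad S_h=S_h^-\cup\operatorname{Top}_{\,n_h-|S_h^-|}(A_h\setminus S_h^-),$$
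where $\operatorname{Top}_m$ takes the $m$ best members of a set, or all of them if there are fewer. The rule selects $D(A,n)=S_0$. By induction, $|S_h|=\min\{n_h,|A_h|\}$.

A **tail** of $A$ is the set of its members below some merit cutoff.

**Definition 2.** The **merit loss** of $B\in\mathcal F(A,q)$ is
$$\operatorname{loss}(B;A,q)=\max\bigl\{|B\cap Z|-|B'\cap Z|:\ B'\in\mathcal F(A,q),\ Z\text{ a tail of }A\bigr\}.$$

The loss is a nonnegative integer. It is zero exactly when $B$ weakly merit-dominates every feasible set. By AT's Theorem 1, the maximum is attained at $B'=D(A,\kappa(q))$.

**Proposition 1.** *Let $n$ and $n'$ be quota vectors.*

*(i) If $A\subseteq A'$ and $n'\sqsubseteq n$, then $D(A',n')\cap A\subseteq D(A,n)$.*

*(ii) If $n_0=q$ and $n_h\ge\kappa_h(q)$ for all $h$, then $D(A,n)\in\mathcal F(A,q)$. Its loss is at most the maximum of $\sum_{h\in\mathcal S}(n_h-\kappa_h(q))$ over antichains $\mathcal S$.*

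The special cases $n'=n$ in (i) and $n=\kappa(q)$ in (ii) are AT's substitutability and merit-optimality results.

### 2.3. Rosters

The vectors $\kappa(q)$ need not increase in the order $\sqsubseteq$, so an extra position can cost an applicant her place. To prevent this, we earmark positions one at a time.

**Definition 3.** A **roster** is a sequence of quota vectors $n(0)\sqsubseteq n(1)\sqsubseteq\cdots$ with $n_0(q)=q$ and $n_h(q)\ge\kappa_h(q)$ for all $h$ and $q$.

By Proposition 1, the sets $D(A,n(q))$ are feasible and grow with $q$.

**Theorem 1.** *For every hierarchy and all shares, there is a roster such that $D(A,n(q))$ has loss at most $\lambda+5w$ for every pool $A$ and every capacity $q$.*

The next result bounds the loss of all growing selections, whether or not they come from a roster.

**Theorem 2.** *For every hierarchy there are rational shares, capacities $q_-<q_+$ and a ranked pool $A$ with the following property. If*
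$$B(q_-)\subseteq B(q_-+1)\subseteq\dots\subseteq B(q_+),\qquad B(q)\in\mathcal F(A,q),$$
*then some $B(q)$ has loss at least $\max\{w-1,\lambda/4\}$. If $H$ is a single chain, $\lambda/4$ can be replaced by $\lambda/2$.*

The bound $w-1$ arises with ordinary parameters: for $w<100$, shares of 1% and capacities 99 and 100 suffice. Our construction for the bound involving $\lambda$ uses very small shares and very large capacities.

## 3. An Institution with Soft Reserves

### 3.1. Proportional Choice Rules

We use AT's contract model. A contract names an applicant, an institution and a vertical category. Everyone is eligible for the open category, and members of a reserved category are also eligible for their own. Institution $s$ has $q^o$ open positions, $q^b$ OBC positions, and possibly other reserved positions, which never revert.

From each set $Y$ of contracts, an aggregate choice rule $C$ chooses at most one contract per applicant and respects the capacity of each reserved category. It satisfies the **irrelevance of rejected contracts** (IRC) if deleting a rejected contract never changes its choice. We write:

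- $q(Y)$ for $q^o$ plus the number of OBC positions that $C(Y)$ leaves vacant;
- $A(Y)$ for the applicants who offer an open contract and are not admitted to a reserved category;
- $B(Y)$ for the applicants admitted under open contracts.

**Definition 4.** The rule $C$ is **proportional** if it satisfies IRC and, for every $Y$,

1. no OBC position is vacant while an applicant offering an OBC contract is left unadmitted, and
2. $B(Y)\in\mathcal F(A(Y),q(Y))$.

Its **loss** is the maximum over $Y$ of $\operatorname{loss}(B(Y);A(Y),q(Y))$.

### 3.2. Stability and Merit

Applicants have strict preferences over their contracts and the outside option. A matching $\mu$ gives each applicant at most one contract. It is **stable** if these contracts are acceptable, $C_s(\mu_s)=\mu_s$ for every institution $s$, and there is no blocking set. A blocking set is a nonempty set $X$ of contracts, each preferred by its applicant to her assignment, with $X_s\subseteq C_s(\mu_s\cup X_s)$ for all $s$.

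For the lower bound we require stability only in very simple markets. Let $s'$ be an institution with one open position, which it awards by merit alone using the same ranking as $s$.

**Definition 5.** The rule of $s$ **guarantees stability** if the market consisting of $s$ and $s'$ has a stable matching at every preference profile.

**Example 1.** Let the disability share be 4%, with nested shares of 1% for blindness and 1% for deafness. Let $q^o=99$ and $q^b=1$. The pool consists of the following applicants, in decreasing order of merit:

- one hundred applicants with no horizontal type;
- disabled applicants $i_1,i_2,i_3$ who are neither blind nor deaf;
- one blind applicant and one deaf applicant.

If the OBC position is filled, the guarantees are $(3,0,0)$ and the merit-optimal set includes $i_1,i_2,i_3$. If it reverts, they are $(4,1,1)$ and the merit-optimal set excludes $i_3$.

Now let $i_3$ prefer $s$ to $s'$, and let everyone else in the pool accept only an open position at $s$. Add an OBC applicant $j$, ranked last, whose first choice is $s'$ and whose only other acceptable choice is the OBC position. If $j$ is at $s'$, then $s$ rejects $i_3$, who displaces $j$. If $j$ takes the OBC position, then $s$ admits $i_3$, and $j$ claims the vacant position at $s'$. So no matching is stable under the merit-optimal rule.

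The same cycle arises whenever selections fail to grow with capacity. Theorem 2 therefore applies to every proportional rule that guarantees stability.

**Theorem 3.** *For every hierarchy there are shares, capacities and a ranked population such that every proportional rule that guarantees stability has loss at least $\max\{w-1,\lambda/4\}$. If $H$ is a single chain, $\lambda/4$ can be replaced by $\lambda/2$.*

## 4. A Mechanism for the Centralized Market

Fix a roster $n(\cdot)$ for the open category and a quota vector for each reserved category. Let $A^o$ be the set of applicants who offer open contracts. The **aggregate roster rule** has three steps.

**Step 1.** Compute $B^o=D(A^o,n(q^o))$.

**Step 2.** Each reserved category applies the hierarchical choice rule to the applicants outside $B^o$ who offer it a contract. Let $r$ be the number of vacant OBC positions.

**Step 3.** Let $A$ consist of the members of $A^o$ not admitted in Step 2. The open category admits $D(A,n(q^o+r))$.

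By Proposition 1(i), Step 3 admits all of $B^o$. The original open positions thus take precedence over reserved positions, as in AT.

In the **cumulative offer mechanism**, an applicant with no held contract offers her best acceptable contract not yet offered. Each institution holds its choice from all offers received so far. The process stops when nobody can make an offer.

A mechanism is **strategy-proof** if no applicant ever gains by misreporting her preferences. Applicant $j$ has **justified envy** toward $i$ if she prefers $i$'s institution and category to her own assignment, outranks $i$ there, and has every horizontal type that $i$ has.

**Theorem 4.** *Let every institution use an aggregate roster rule, with its own shares, capacities and merit ranking. These rules are proportional, and the cumulative offer mechanism is stable, strategy-proof and free of justified envy. With the rosters of Theorem 1, every rule has loss at most $\lambda+5w$.*

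Given shares, capacities and a ranked population, consider the least loss of a proportional rule that guarantees stability. Let $M(H)$ be the supremum of this number over all such data for the hierarchy $H$. The rule of $s'$ is itself a roster rule with zero shares, so Theorems 3 and 4 give our main result.

**Corollary 1.** *For every hierarchy,*
$$\max\{w-1,\lambda/4\}\le M(H)\le\lambda+5w.$$
*In particular, $M(H)=\Theta(w+\lambda)$, with absolute constants, for hierarchies with at least two types.*

## 5. Disjoint versus Nested Reservations

**Proposition 2.** *Let $H$ have $L$ types.*

*(i) If the types are pairwise disjoint, then $M(H)=L-1$.*

*(ii) If they form one chain, then $\tfrac12\lfloor\log_2L\rfloor\le M(H)\le\lfloor\log_2L\rfloor+1$.*

Together with Corollary 1, this shows that $M(H)=0$ if and only if there is exactly one horizontal type. Only in that case can merit-optimality and stability be combined for all percentages.

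Corollary 1 also covers the intermediate cases. If $H$ consists of $w$ separated chains of length $d\ge2$, then $M(H)=\Theta(w\log d)$. If every subdivided type has at least two children, then $\lambda\le L\le 2w-1$, so $M(H)=\Theta(L)$ for $L\ge2$.

## 6. Relation to the Literature

The closest paper is AT, from which we take the contract model and the hierarchical choice rule. Their negative result concerns reservations that are not hierarchical, whereas ours holds inside the hierarchical domain. Their mechanism rests on *quota monotonicity*, the requirement that selections grow with capacity. Aygün and Turhan (2023) develop this condition and verify it for the one-to-one rule of Sönmez and Yenmez (2022) when a single, possibly earmarked, position is added. Theorems 1 and 2 measure its cost when quotas are percentages. Aygün and Turhan (2026b) compare schemes for transferring vacant positions by merit.

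Nguyen and Vohra (2019) obtain stable matchings under proportionality constraints by allowing small violations of the constraints. We meet the rounded guarantees exactly, fix choice rules before preferences are known, and give up merit instead. The two-institution cycle behind Theorem 3 follows Hatfield and Milgrom (2005) and Hatfield and Kojima (2008). Theorem 4 uses the completion method of Hatfield and Kominers (2015).

Example 1 is a form of the Alabama paradox, and a roster is a house-monotone apportionment. Balinski and Young (1975) and Tijdeman (1980) treat disjoint groups, and Evren and Khanna (2021) study Indian rosters. Schmidt-Kraepelin, Suksompong and Wijaya (2025) show that Jefferson's method, applied level by level, meets lower quotas in a hierarchy. We use their invariant, combined with balanced splitting in the manner of the van der Corput sequence. They ask whether a house-monotone method can meet both lower and upper quotas. As a by-product, Theorem 2 and Proposition 1(ii) show that it cannot: for eight nested types and suitable shares, every roster has $n_h(q)\ge\lfloor\alpha_hq\rfloor+2$ for some $h$ and $q$.

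For a single chain, logarithmic error reflects the classical irregularity of sequences (Schmidt 1972b), and we claim no novelty for that order of growth. The idea of gaining a constant at each of many separated scales goes back to Schmidt (1972a). A bound on the largest error does not suffice for Theorem 2, because different chains may have their largest errors at different capacities or merit levels. We instead use the one-sided nature of the guarantees to force a large *average* excess in every chain at once.

## 7. Conclusion

With fixed quotas, hierarchical reservations allow merit-optimality and stability together. With percentages of a capacity that depends on who applies, the two conflict for some percentages in every hierarchy with more than one type. The worst-case cost of stability has order $w+\lambda$. Strategy-proofness and the absence of justified envy raise it by at most a constant factor.

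The exact constants remain open except for disjoint types. Our lower bound concerns stability with respect to fixed choice rules, as in AT. It does not cover mechanisms that choose their rounding after seeing the whole preference profile.

## APPENDIX A

**Proof of Proposition 1.** (i) Primes denote objects computed from $(A',n')$. We show $S'_h\cap A\subseteq S_h$ by induction from the leaves. The number of positions available at step $h$ is
$$r_h=n_h-|S_h^-|=y_h+\sum_{g\in\operatorname{ch}(h)}\max\{n_g-|A_g|,0\}.$$
Since $n'\sqsubseteq n$ implies $n'_g\le n_g$ for all $g$, we have $r'_h\le r_h$. By induction, $A_h\setminus S_h^-\subseteq A'_h\setminus S_h'^{-}$.

Let $i\in S'_h\cap A$ with $i\notin S_h^-$. Then $i$ is among the $r'_h$ best members of $A'_h\setminus S_h'^{-}$. Hence she is among the $r_h$ best members of $A_h\setminus S_h^-$, and $i\in S_h$.

(ii) Feasibility follows from $|S_h|=\min\{n_h,|A_h|\}$. Let $B=D(A,n)$ and $B'\in\mathcal F(A,q)$. Let $Z$ be a tail and $U=A\setminus Z$. Call $h\in H_0$ *active* if step $h$ adds a member of $Z$. In that case $U_h\subseteq S_h$.

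If the root is active, then $U\subseteq B$, so $|B\cap Z|\le|B'\cap Z|$. Otherwise, let $\mathcal S$ be the antichain of active types with no active ancestor. Every member of $B\cap Z$ lies in $S_h$ for exactly one $h\in\mathcal S$. Therefore
$$|B\cap Z|=\sum_{h\in\mathcal S}\bigl(\min\{n_h,|A_h|\}-|U_h|\bigr),\qquad |B'\cap Z|\ge\sum_{h\in\mathcal S}\bigl(\min\{\kappa_h(q),|A_h|\}-|U_h|\bigr).$$
Subtracting gives the bound. ∎

**Proof of Theorem 1.** We use two ways of dividing positions.

**Claim 1 (balanced division).** *Let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_m=1$. There are nondecreasing functions $f_1,\dots,f_m:\mathbb Z_+\to\mathbb Z_+$ such that, for all $N$ and $j$,*
$$\sum_{i=1}^m f_i(N)=N,\qquad 0\le\sum_{i\le j}f_i(N)-\sigma_jN\le\lceil\log_2m\rceil .$$

*Proof.* The case $m=1$ is trivial. Otherwise let $m'=\lceil m/2\rceil$ and $\theta=\sigma_{m'}$. Give $N'=\lceil\theta N\rceil$ units to the first $m'$ indices and $N-N'$ units to the rest. Both amounts are nondecreasing in $N$.

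Divide each amount recursively, using rescaled sequences defined by $\sigma_j=\theta\sigma'_j$ for $j\le m'$ and $\sigma_j=\theta+(1-\theta)\sigma''_j$ for $j\ge m'$. If $\theta\in\{0,1\}$, the undetermined sequence can be any nondecreasing sequence from $0$ to $1$.

For $j\le m'$, the error equals the recursive error plus $\sigma'_j(N'-\theta N)$. For $j>m'$, it equals the recursive error plus $(1-\sigma''_j)(N'-\theta N)$. Each added term lies in $[0,1]$, and $\lceil\log_2m'\rceil=\lceil\log_2m\rceil-1$. □

*Jefferson splits.* A **counter** is a nondecreasing function $N(q)$ with values in $\mathbb Z_+$, together with a share $a\ge0$. Its **surplus** is
$$z(q)=N(q)+1-a(q+1).$$
Given $a=a_1+a_2$ with $a_1,a_2\ge0$, we split $N$ into counters $N_1,N_2$ with these shares. If both shares are positive, put $\theta=a_1/a$ and
$$N_1=\lfloor\theta(N+1)\rfloor,\qquad N_2=N-N_1 .$$
Both are nonnegative and nondecreasing, and their surpluses satisfy $z_1\ge\theta z$ and $z_2\ge(1-\theta)z$. If a share is zero, give nothing to that part and $N$ to the other. In every case,
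$$z_1+z_2=z+1,\qquad\text{and}\qquad z\ge0\ \Longrightarrow\ z_1,z_2\ge0.\tag{1}$$

*Construction.* A **run** is a maximal chain $(h_1,\dots,h_\ell)$ in which each $h_j$ with $j<\ell$ is the only child of $h_{j+1}$. The runs partition $H$. The bottom $h_1$ of a run is a leaf or has at least two children, so there are at most $2w-1$ runs.

Start with $n_0(q)=q$, which has share one and surplus zero. Work downward with two operations.

1. Suppose $n_h$ is known, where $h$ is the root or the bottom of a run. For each child $g$ in turn, use one Jefferson split to detach a counter $n_g$ of share $\alpha_g$. What remains is $y_h$.
2. Suppose $n_{h_\ell}$ is known at the top of a run with $\ell\ge2$. Use one Jefferson split to divide it into $n_{h_1}$, of share $\alpha_{h_1}$, and a remainder. Divide the remainder into $y_{h_2},\dots,y_{h_\ell}$ by Claim 1, with $m=\ell-1$ and a sequence satisfying $\alpha_{h_j}=(1-\sigma_{j-1})\alpha_{h_1}+\sigma_{j-1}\alpha_{h_\ell}$. Set $n_{h_j}=n_{h_1}+y_{h_2}+\dots+y_{h_j}$.

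Every $y_h$ is nonnegative and nondecreasing, so $n(q)\sqsubseteq n(q+1)$.

Let $z_h$ be the surplus of $n_h$ with share $\alpha_h$. By (1), every counter produced by a Jefferson split has nonnegative surplus. Inside a run with $\ell\ge2$, Claim 1 gives
$$z_{h_j}=(1-\sigma_{j-1})z_{h_1}+\sigma_{j-1}z_{h_\ell}+\eta_j,\qquad 0\le\eta_j\le\lceil\log_2(\ell-1)\rceil\le\lfloor\log_2\ell\rfloor+1.\tag{2}$$
Thus $z_h\ge0$ for all $h$. If $\alpha_h>0$, this gives $n_h(q)>\alpha_hq-1$, so $n_h(q)\ge\kappa_h(q)$. If $\alpha_h=0$, the latter inequality is trivial. Hence $n(\cdot)$ is a roster.

*The loss.* The Jefferson splits form a binary tree of counters. There are at most two splits per run, and hence at most $4w-2$ in all. By (1), the surpluses of the terminal counters sum to the number of splits. Also by (1), the surplus of any counter in this tree is at most the total surplus of the terminal counters below it.

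Let $\mathcal S$ be an antichain. It has at most $w$ members. They lie in distinct runs, and these runs are separated chains. For $h\in\mathcal S$, let $\ell(h)$ be the length of its run. By (2), $z_h$ is at most $\lfloor\log_2\ell(h)\rfloor+1$ plus the total surplus of the terminal counters below the top of that run. This also holds when $\ell(h)=1$. These sets of terminal counters are disjoint, so
$$\sum_{h\in\mathcal S}z_h\le\lambda+w+(4w-2).$$
Finally, $n_h(q)-\kappa_h(q)<z_h+\alpha_h$ and $\sum_{h\in\mathcal S}\alpha_h\le1$. Proposition 1(ii) now bounds the loss by $\lambda+5w$. ∎

**Proof of Theorem 2.** We build one instance for each of the two bounds and use whichever gives more. Both have the following form.

*The pool.* Take separated chains $P_c=(h_{c,1},\dots,h_{c,2^{k_c}})$, each listed from its innermost type outward. Call their types *selected*. Each selected type will get a positive $\beta_h$, with total less than one. All other types in $H$ get $\beta_h=0$. This determines the shares.

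The pool has $q_+$ *low* applicants in each selected class. It has $q_+$ *high* applicants in each unselected class that is an ancestor of a selected type, including the root. Since the chains are separated, no high applicant has a selected type.

High applicants outrank low applicants. A low applicant of class $h_{c,j}$ has score $(j-1)/2^{k_c}$. Higher scores rank first, and ties are broken arbitrarily.

For $x\in(0,1]$, let $h_c(x)=h_{c,\lceil x2^{k_c}\rceil}$. The low applicants with score below $x$ form a tail, which is the disjoint union of the sets $A_{h_c(x)}$.

For $q\le q_+$, some feasible set has exactly $\kappa_h(q)$ members of each type $h$. To obtain it, take $\kappa_h(q)-\sum_{g\in\operatorname{ch}(h)}\kappa_g(q)$ applicants from each class $h\in H_0$. This number is zero for every class absent from the pool. Comparing with this set gives, for all $x$,
$$\operatorname{loss}(B(q);A,q)\ \ge\ \sum_c\Bigl(|B(q)_{h_c(x)}|-\kappa_{h_c(x)}(q)\Bigr).\tag{3}$$
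Every summand is nonnegative, by feasibility.

*The bound $w-1$.* Let the chains be the $w$ leaves. Give each leaf share $1/T$, where $T>w$ is an integer, and let $q_-=T-1$ and $q_+=T$. The set $B(T)$ contains an applicant of every leaf type. The set $B(T-1)$ omits only one member of $B(T)$, so it contains at least $w-1$ such applicants. All leaf guarantees are zero at $T-1$, so (3) gives a loss of at least $w-1$.

*The bound $\lambda/4$.* Assume $\lambda\ge1$. Take chains attaining $\lambda$ and shorten them to lengths $2^{k_c}$ with $\sum_ck_c=\lambda$.

List the selected types as $g_1,\dots,g_p$, one chain after another. Within chain $c$, list first the types $h_{c,j}$ with $j\ge2$, in nondecreasing order of the largest power of two dividing $j-1$. List $h_{c,1}$ last. For a large integer $K$, depending only on $p$ and $\lambda$, put
$$T_i=K^{2(p-i)+1},\qquad\beta_{g_i}=1/T_i,\qquad\delta=(2\lambda+1)/K.$$
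Let $W_0=\{q_-,\dots,q_+\}$ be any $K^{2p}$ consecutive positive integers.

Suppose, for a contradiction, that every $B(q)$ has loss below $\lambda/4$. Let $b_i(q)$ be the number of members of $B(q)$ of class $g_i$. It is nondecreasing in $q$. Define the errors
$$E_{c,j}(q)=|B(q)_{h_{c,j}}|-\alpha_{h_{c,j}}q,\qquad\varepsilon_i(q)=b_i(q)-q/T_i.$$
Then $E_{c,j}$ is the sum of the $\varepsilon_i$ belonging to $h_{c,1},\dots,h_{c,j}$. Feasibility and (3) give $-1<E_{c,j}\le\lambda-1$. Hence $|\varepsilon_i|\le\lambda$.

**Claim 2.** *Every interval of $KT_i$ capacities in $W_0$ contains intervals $W^+$ and $W^-$, of $T_i/K$ capacities each, for which there are numbers $e^+,e^-$ with*
$$e^+-e^-\ge1-\delta,\qquad|\varepsilon_i(q)-e^\pm|\le\delta\quad\text{for all }q\in W^\pm .$$

*Proof.* Over the given interval $b_i$ rises by less than $K+2\lambda$, so it takes at most $K+2\lambda$ values. Being monotone, it is constant on an interval $V$ with
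$$|V|\ge\frac{KT_i}{K+2\lambda}\ge(1-2\lambda/K)T_i.$$
On $V$, the function $\varepsilon_i$ falls at rate $1/T_i$. Let $W^+$ consist of the first $T_i/K$ capacities of $V$, and $W^-$ of the last $T_i/K$. Let $e^\pm$ be the value of $\varepsilon_i$ at the start of $W^\pm$. The two starting points are at least $(1-\delta)T_i$ apart, and $\varepsilon_i$ varies by at most $1/K$ on each of $W^+$ and $W^-$. □

We now choose intervals $W_0\supseteq W_1\supseteq\dots\supseteq W_p$ with $|W_i|=K^{2(p-i)}$. At stage $i$ we apply Claim 2 to $W_{i-1}$, pick a sign, set $W_i=W^\pm$, and *record* $e^\pm$ for $g_i$.

Let $\widehat E_{c,j}$ be the sum of the values recorded for $h_{c,1},\dots,h_{c,j}$. Whatever signs we pick, $W_p$ consists of a single capacity $q^*$, and
$$|E_{c,j}(q^*)-\widehat E_{c,j}|\le p\delta\qquad\text{for all }c,j.\tag{4}$$

It remains to pick the signs. Fix a chain $c$. A *block* is a subset of $\{1,\dots,2^{k_c}\}$ of the form $\{a2^t+1,\dots,(a+1)2^t\}$. For a block $G$, let
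$$d(G)=\frac1{|G|}\sum_{j\in G}\widehat E_{c,j}-\min_{j\in G}\widehat E_{c,j}.$$
This depends only on the values recorded for the types $h_{c,j}$ with $j\in G\setminus\{\min G\}$.

Consider the stage of $h_{c,j}$, where $j-1$ is an odd multiple of $2^t$. Let $G_1$ be the block of size $2^t$ ending at $j-1$, and $G_2$ the block of that size starting at $j$. By our ordering, $d(G_1)$ and $d(G_2)$ are already determined. Moreover,
$$d(G_1\cup G_2)=\frac{d(G_1)+d(G_2)}2+\frac{|\Delta|}2,\qquad\Delta=\min_{u\in G_2}\widehat E_{c,u}-\min_{u\in G_1}\widehat E_{c,u}.$$
The number $\Delta$ equals the value about to be recorded plus an already determined quantity. The two available values differ by at least $1-\delta$, so we can pick the sign to make $|\Delta|\ge(1-\delta)/2$. By induction on block size,
$$d(\{1,\dots,2^{k_c}\})\ge k_c(1-\delta)/4.\tag{5}$$

The last stage of chain $c$ is that of $h_{c,1}$. The value recorded there shifts all the $\widehat E_{c,j}$ equally. Suppose we picked the minus sign and completed the remaining stages arbitrarily. Then (4) and $E_{c,j}>-1$ would give $\widehat E_{c,j}>-1-p\delta$ for every $j$. We pick the plus sign instead, which raises each of these numbers by at least $1-\delta$. Hence
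$$\min_j\widehat E_{c,j}>-(p+1)\delta.\tag{6}$$

Do this for every chain. By (4), (5) and (6), the average of $E_{c,j}(q^*)$ over $j$ is at least $k_c(1-\delta)/4-(2p+1)\delta$.

If $x$ is uniform on $(0,1]$, then $h_c(x)$ is uniform on $P_c$. Average (3) over $x$ at the capacity $q^*$, and use $\kappa_h(q)\le\alpha_hq$. This gives
$$\operatorname{loss}(B(q^*);A,q^*)\ge\lambda(1-\delta)/4-p(2p+1)\delta.$$
For large $K$ the right side exceeds $(\lambda-1)/4$. The loss is an integer, so it is at least $\lambda/4$, a contradiction.

*A single chain.* Suppose instead that all losses are below $\lambda/2$. The bound $|\varepsilon_i|\le\lambda$ and Claim 2 still hold. Redefine $d(G)$ as the maximum of $\widehat E_{1,j}$ over $G$ minus its minimum. Redefine $\Delta$ as the difference between the midpoints of the ranges of $\widehat E_{1,j}$ on $G_2$ and on $G_1$. Then
$$d(G_1\cup G_2)\ge\frac{d(G_1)+d(G_2)}2+|\Delta|.$$
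The same rule for picking signs gives (6), and gives (5) with $2$ in place of $4$. So some $j$ has $E_{1,j}(q^*)\ge\lambda(1-\delta)/2-(2p+1)\delta$. Apply (3) with an $x$ such that $h_1(x)=h_{1,j}$. For large $K$, integrality gives a loss of at least $\lambda/2$, a contradiction. ∎

## APPENDIX B

**Proof of Theorem 3.** Take the shares, the capacities $q_\pm$ and the pool $A$ from Theorem 2. Let the members of $A$ be eligible only for open positions. Put $q^o=q_-$ and $q^b=q_+-q_-$, and add OBC applicants $j_1,\dots,j_{q^b}$ ranked below $A$.

Let $C$ be proportional and guarantee stability. For $0\le t\le q^b$, let $Y_t$ consist of the open contracts of $A$ and the OBC contracts of $j_1,\dots,j_t$, all with $s$. By Definition 4, all $t$ OBC contracts are chosen and $B(Y_t)\in\mathcal F(A,q_+-t)$. By Theorem 2, it suffices to prove $B(Y_{t+1})\subseteq B(Y_t)$ for all $t<q^b$.

Suppose $i\in B(Y_{t+1})\setminus B(Y_t)$, and write $j=j_{t+1}$. Consider the following preferences, in which all unlisted contracts are unacceptable.

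- Applicant $i$ ranks her open contract with $s$ first and $s'$ second.
- Applicant $j$ ranks $s'$ first and her OBC contract with $s$ second.
- Every other applicant with a contract in $Y_t$ lists only that contract.

Let $\mu$ be stable. Let $O$ be the set of contracts with $s$ that their applicants hold or prefer to their assignments. Then $O=Y_t$ if $j$ is at $s'$, and $O=Y_{t+1}$ otherwise.

We claim that $\mu_s=C(O)$. Put $X=C(O)\setminus\mu_s$. Since $C(O)\subseteq\mu_s\cup X\subseteq O$, IRC gives $C(\mu_s\cup X)=C(O)$. A nonempty $X$ would therefore block $\mu$. So $X$ is empty, and $\mu_s=C(\mu_s)=C(O)$.

If $j$ is at $s'$, then $\mu_s=C(Y_t)$, so $i$ is unmatched. She outranks $j$ and blocks with $s'$. If $j$ is not at $s'$, then $\mu_s=C(Y_{t+1})$, so $i$ is at $s$. Then $s'$ is vacant and $j$ blocks with it. Both cases contradict stability. ∎

For Theorem 4 we recall some standard notions. A rule is *substitutable* if a rejected contract stays rejected when offers are added. It is *size monotone* if adding offers never reduces the number of chosen contracts. Together these properties imply IRC (Aygün and Sönmez 2013). A *completion* of $C$ is a rule $\overline C$ such that, for every $Y$, either $\overline C(Y)=C(Y)$ or $\overline C(Y)$ contains two contracts of the same applicant.

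**Theorem (Hatfield and Kominers 2015).** *Suppose every institution's choice rule satisfies IRC and has a completion that is substitutable, is size monotone and satisfies IRC. Then the cumulative offer mechanism is stable and is strategy-proof for applicants.*

**Proof of Theorem 4.** For fixed $n$, the rule $D(\cdot,n)$ is substitutable by Proposition 1(i), and it chooses $\min\{n_0,|A|\}$ applicants. It therefore satisfies IRC. Let $C$ be an aggregate roster rule.

*Proportionality and loss.* If an OBC position is vacant, then Step 2 admitted every applicant outside $B^o$ who offered an OBC contract. Step 3 admits all of $B^o$. This proves condition 1 of Definition 4. Since $B(Y)=D(A(Y),n(q(Y)))$, condition 2 follows from Proposition 1(ii), and the loss bound follows from Theorem 1.

A contract rejected by $C$ is selected in none of the three steps. In each step it is either not considered or rejected. Deleting it therefore changes no step, so $C$ satisfies IRC.

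*A completion.* Define $\overline C$ as follows. Each reserved category applies its hierarchical rule to everyone who offers it a contract. If $b$ OBC contracts are chosen in this way, the open category chooses $D(A^o,n(q^o+q^b-b))$.

Adding offers weakly increases $A^o$ and $b$, so $\overline C$ is substitutable by Proposition 1(i). The open and OBC categories together choose $\min\{|A^o|+b,\ q^o+q^b\}$ contracts. This number is nondecreasing, as is the number chosen by each other category. Thus $\overline C$ is size monotone and satisfies IRC.

Suppose $\overline C(Y)$ contains at most one contract per applicant. By Proposition 1(i), its open selection includes $B^o$, so no reserved category chooses a member of $B^o$. By IRC, Step 2 of $C$ makes the same reserved selections as $\overline C$. The applicants in those selections are not in the open selection of $\overline C$. By IRC again, Step 3 makes the same open selection. Hence $C(Y)=\overline C(Y)$, and $\overline C$ is a completion. Stability and strategy-proofness follow from the cited theorem.

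*Justified envy.* Run the cumulative offer process with the completions. By substitutability, a rejected contract is never held again, so no applicant ever has two held contracts. The process therefore coincides with the process under the original rules. In particular, each category ends up with a set $D(A,n)$, where $A$ consists of everyone who ever offered it a contract.

Suppose $j$ prefers this institution and category to her assignment. Then $j\in A\setminus D(A,n)$. Suppose also that $j$ has every horizontal type of some $i\in D(A,n)$. Then $j$ was available at the step that selected $i$, so $i$ outranks $j$. ∎

**Proof of Proposition 2.** Both lower bounds follow from Theorem 3. For the upper bounds, by Theorem 4 and Proposition 1(ii), it suffices to construct suitable rosters up to $Q=q^o+q^b$.

(i) For each type $h$ and each $k=1,\dots,\kappa_h(Q)$, create a token of type $h$ that is *due* at $\lceil k/\alpha_h\rceil$. Go through the positions $t=Q,Q-1,\dots,1$. Place in position $t$ an unplaced token due at $t$ or later, if there is one. Otherwise leave the position blank.

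Let $u(q)$ count the tokens that are due after $q$ but are not placed after $q$. Let $q'\in\{q,\dots,Q\}$ be largest such that no position in $(q,q']$ is blank. Either $q'=Q$ or position $q'+1$ is blank. In both cases, the tokens due after $q'$ are exactly those placed after $q'$. Therefore
$$u(q)=\sum_{h\in H}\bigl(\lfloor\alpha_hq'\rfloor-\lfloor\alpha_hq\rfloor\bigr)-(q'-q).$$
Since $\sum_{h\in H}\alpha_h\le1$, this gives $u(0)=0$ and $u(q)<L$. In particular, every token is placed no later than it is due.

Let $n_h(q)$ count the tokens of type $h$ in the first $q$ positions. This defines a roster, and $\sum_{h\in H}(n_h(q)-\kappa_h(q))=u(q)\le L-1$.

(ii) List the chain as $h_1,\dots,h_L$, from the innermost type outward. Apply Claim 1 with $m=L+1$ and $\sigma_j=\alpha_{h_j}$ for $1\le j\le L$. Put $n_{h_j}(q)=\sum_{i\le j}f_i(q)$. This defines a roster, and
$$n_h(q)-\kappa_h(q)=\lceil n_h(q)-\alpha_hq\rceil\le\lceil\log_2(L+1)\rceil=\lfloor\log_2L\rfloor+1.$$
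Every antichain has at most one member, so this bounds the loss. ∎

## References

Aygün, O., and T. Sönmez (2013). Matching with contracts: Comment. *American Economic Review* 103(5).

Aygün, O., and B. Turhan (2023). Matching with generalized sequential choice rules. arXiv:2310.02660.

Aygün, O., and B. Turhan (2026a). Affirmative action in India with hierarchical reservations. arXiv:2602.09189.

Aygün, O., and B. Turhan (2026b). Reconciling affirmative action and merit in India: An axiomatic analysis. arXiv:2611.39739.

Balinski, M. L., and H. P. Young (1975). The quota method of apportionment. *American Mathematical Monthly* 82(7).

Evren, H., and M. Khanna (2021). Affirmative action's cumulative fractional assignments. Working paper.

Hatfield, J. W., and F. Kojima (2008). Matching with contracts: Comment. *American Economic Review* 98(3).

Hatfield, J. W., and S. D. Kominers (2015). Hidden substitutes. *Proceedings of the 16th ACM Conference on Economics and Computation*. Full version: working paper, 2019.

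Hatfield, J. W., and P. R. Milgrom (2005). Matching with contracts. *American Economic Review* 95(4).

Nguyen, T., and R. Vohra (2019). Stable matching with proportionality constraints. *Operations Research* 67(6).

Schmidt, W. M. (1972a). Irregularities of distribution VI. *Compositio Mathematica* 24.

Schmidt, W. M. (1972b). Irregularities of distribution VII. *Acta Arithmetica* 21.

Schmidt-Kraepelin, U., W. Suksompong, and S. Wijaya (2025). On multi-level apportionment. arXiv:2511.10000.

Sönmez, T., and M. B. Yenmez (2022). Affirmative action in India via vertical, horizontal, and overlapping reservations. *Econometrica* 90(3).

Tijdeman, R. (1980). The chairman assignment problem. *Discrete Mathematics* 32.
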